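# A direct proof of the existence of weakly efficient solutions in nonsmooth vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of an existence theorem of Santos, Rojas-Medar, Ruiz-Garzón and Rufián-Lizana. The theorem concerns a cone-invex map on a closed, convex and bounded subset of a reflexive Banach space, when the kernel vanishes on the diagonal and certain sets of descent points are convex. We show that every sublevel set of a linear scalarization is an intersection of these convex sets, so that weak compactness provides a solution. Neither the KKM-Fan theorem nor the continuity of the kernel is needed. We also prove, by the Weierstrass theorem, their finite-dimensional result for invex functions with a skew kernel under a coercivity condition.

*Keywords:* Vector optimization; Weak efficiency; Invexity; Quasiconvexity; Scalarization

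## 1. Introduction

Since the work of Giannessi [7], vector variational inequalities have been a common tool for proving that vector optimization problems have solutions. One first solves an inequality by an intersection or fixed point theorem, and then uses generalized convexity to return to the original problem. Chen and Craven [4] followed this route for differentiable maps between Banach spaces. Lee [10] treated nonsmooth convex problems in finite dimension, and Ansari and Yao [1] treated nonsmooth nonconvex ones.

Santos, Rojas-Medar, Ruiz-Garzón and Rufián-Lizana [14] applied the method to two problems with nonsmooth invex data.

1. The infinite-dimensional problem
$$\text{Minimize } f(x)\quad\text{subject to } x\in K, \tag{P1}$$
in which $f:X\to Y$ acts between Banach spaces and $\emptyset\ne K\subset X$.

2. The finite-dimensional problem
$$\text{Minimize } (f_1(x),\dots,f_p(x))\quad\text{subject to } x\in X, \tag{P2}$$
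in which $f_1,\dots,f_p$ are real functions on $\mathbb R^n$ and $\emptyset\ne X\subset\mathbb R^n$.

Their main result, [14, Theorem 9], gives a weakly efficient solution of (P1) under the hypotheses listed in Theorem 4 below. The only earlier argument for it that we know is theirs. It passes through a variational-like inequality, the KKM-Fan theorem, the upper semicontinuity of the Clarke derivative and a construction of multipliers. It also rests on an intermediate assertion that can fail (Remark 6). Our aim is to prove the full theorem without any of these steps. The key is identity (3), which shows that the convexity hypothesis introduced for the KKM argument already makes the scalarized objective quasiconvex.

The remaining ingredients are classical, namely linear scalarization (see Jahn [9]) and the minimization of a continuous quasiconvex function by weak compactness. Identity (3) adapts the familiar fact that pseudoconvex functions are quasiconvex (Mangasarian [11]; see Nishioka [12] for locally Lipschitz functions and the relation with invexity). Existence results of Weierstrass type have been obtained for vector problems by Gutiérrez and López [8], and for equilibrium problems by Cotrina and Svensson [6]. Zălinescu [16] has shown that various other results on invexity reduce to elementary facts.

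Section 2 contains the notation and the two textbook facts used in the main proof. Section 3 gives that proof, and Section 4 deals with (P2).

## 2. Preliminaries

In (P1), $X$ and $Y\neq\{0\}$ are real Banach spaces, and $P\subset Y$ is a pointed convex cone with nonempty interior. Its dual cone is
$$P^*=\{\omega^*\in Y^*:\omega^*(v)\geq0\ \text{ for all } v\in P\}.$$
A point $x_0\in K$ is *weakly efficient* when no $x\in K$ satisfies $f(x_0)-f(x)\in\operatorname{int}P$. For (P2) the cone is $\mathbb R^p_+$.

For a locally Lipschitz real function $g$, the Clarke derivative and generalized gradient [5] are
$$g^0(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{g(y+td)-g(y)}{t},\qquad \partial g(x)=\{\xi:\langle\xi,d\rangle\le g^0(x;d)\text{ for all }d\}.$$
In particular, $g^0(x;0)=0$. We write $T_K(x)$ for the Clarke tangent cone of $K$ at $x$.

**Proposition 1.** *The following hold.*

(a) *There exists $\omega^*\in P^*\setminus\{0\}$, and every such functional is strictly positive on $\operatorname{int}P$.*

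(b) *Closed, convex and bounded subsets of a reflexive Banach space are weakly compact.*

Part (b) is standard [3, Chapter III]. For (a), pointedness gives $0\notin\operatorname{int}P$, so the Hahn–Banach theorem yields a nonzero $\omega^*\in Y^*$ that is nonnegative on $P$. Given such an $\omega^*$, choose $u$ with $\omega^*(u)>0$. If $v\in\operatorname{int}P$, then $v-tu\in P$ for small $t>0$, and hence $\omega^*(v)\ge t\,\omega^*(u)>0$.

## 3. The infinite-dimensional problem (P1)

Fix a kernel $\eta:K\times K\to X$. The notions of invexity are those used in [14].

**Definition 2** [13]. A real function $g$ is *invex* on $K$ with respect to $\eta$ when it is locally Lipschitz and, for all $x,y\in K$, we have $\eta(y,x)\in T_K(x)$ and
$$g(y)-g(x)\ge g^0(x;\eta(y,x)). \tag{1}$$

**Definition 3** [2]. The map $f$ is *$P$-invex* on $K$ with respect to $\eta$ when all the functions $\omega^*\circ f$, $\omega^*\in P^*$, are invex on $K$ with respect to $\eta$.

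We state the theorem with all its original hypotheses. One of them is that $f$ be strongly compactly Lipschitz in the sense of Thibault [15]. This ensures that each $\omega^*\circ f$ is locally Lipschitz, which Definition 2 already requires, and we make no other use of it.

**Theorem 4** [14, Theorem 9]. *Let $K$ be a nonempty, closed, convex and bounded subset of a reflexive Banach space $X$. Let $\eta$ be continuous, with $\eta(x,x)=0$ on $K$, and let $f$ be strongly compactly Lipschitz and $P$-invex on $K$ with respect to $\eta$. If*
$$\Phi(x,\omega^*)=\{y\in K:(\omega^*\circ f)^0(x;\eta(y,x))<0\}$$
*is convex whenever $x\in K$ and $\omega^*\in P^*\setminus\{0\}$, then (P1) admits a weakly efficient solution.*

**Proof.** Fix $\omega^*\in P^*\setminus\{0\}$, and write $g=\omega^*\circ f$ and $\Phi(x)=\Phi(x,\omega^*)$. By (1) and $\eta(x,x)=0$, for all $x,y\in K$ we have
$$g(y)<g(x)\ \Longrightarrow\ y\in\Phi(x),\qquad\text{and}\qquad x\notin\Phi(x). \tag{2}$$
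Therefore, for every real $c$,
$$K_c:=\{y\in K:g(y)\le c\}=K\cap\bigcap_{x\in K,\ g(x)>c}\Phi(x). \tag{3}$$
Indeed, if $g(y)\le c$, then $y$ lies in every set on the right, by the first part of (2). If $g(y)>c$, then $\Phi(y)$ is one of those sets, and it omits $y$.

By (3), $K_c$ is convex. It is also bounded, and it is closed because $g$ is continuous, so it is weakly compact. The sets $K_c$ with $c>\inf_K g$ are nonempty and nested, and hence have a common point $x_0$. This point minimizes $g$ on $K$.

If some $x\in K$ satisfied $f(x_0)-f(x)\in\operatorname{int}P$, Proposition 1(a) would give $g(x_0)>g(x)$, which is impossible. Thus $x_0$ is weakly efficient. □

**Remark 5.** The proof does not use the continuity of $\eta$, and it needs the invexity and convexity hypotheses for only one $\omega^*\in P^*\setminus\{0\}$.

The point $x_0$ also solves the variational-like inequality of [14]. At a minimizer of $g$ on $K$ one has $g^0(x_0;v)\ge0$ for all $v\in T_K(x_0)$ [5, Section 2.4]. Consequently $(\omega^*\circ f)^0(x_0;\eta(x,x_0))\ge0$ for all $x\in K$, with a multiplier that does not depend on $x$.

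**Remark 6.** The argument in [14] seeks a point common to all the sets
$$G(y)=\{x\in K:(\omega^*\circ f)^0(x;\eta(y,x))\ge0\ \text{ for every }\omega^*\in P^*\setminus\{0\}\},\qquad y\in K.$$
Such a point need not exist. Take $K=[0,1]\subset\mathbb R$, $P=\mathbb R^2_+$, $f(x)=(x,-x)$ and $\eta(y,x)=y-x$. For $\omega^*=(a,b)$ we have
$$(\omega^*\circ f)^0(x;\eta(y,x))=(a-b)(y-x).$$
All the hypotheses of Theorem 4 hold, but $G(y)=\{y\}$ for every $y\in K$. The proof above therefore also closes a gap in the published argument.

## 4. The finite-dimensional problem (P2)

Here $X\subset\mathbb R^n$ is the feasible set, and $\eta$ is called *skew* when $\eta(x,y)=-\eta(y,x)$ on $X\times X$.

The second existence result of [14], Theorem 13 there, is derived from a Minty-type inequality and a Fan–Browder fixed point theorem. It assumes that all the $f_i$ are invex with respect to one skew kernel, together with a coercivity condition. As printed, that condition leaves two sets $K$ and $N$ unquantified. We read it as in the fixed point theorem to which it is applied [14, Lemma 12]:

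(C) There is a nonempty compact $K\subset X$ such that every finite $N\subset X$ lies in a compact convex $L_N\subset X$ with the following property. For each $x\in L_N\setminus K$, some $z\in L_N$ and $\xi_i\in\partial f_i(z)$ satisfy $\xi_i^{\mathrm T}\eta(z,x)<0$ for $i=1,\dots,p$.

Condition (C) implies the coercivity hypothesis of the next theorem, with $L_y=L_{\{y\}}$. The further assumptions of [14], that $X$ be an invex set and that $\eta(\cdot,y)$ be convex and continuous, are not needed.

**Theorem 7.** *Let $f_1$ be invex on $X$ with respect to a skew kernel $\eta$, and let $K\subset X$ be nonempty and compact. Suppose that each $y\in X$ lies in a compact set $L_y\subset X$ such that, for every $x\in L_y\setminus K$, some $z\in L_y$ and $\xi\in\partial f_1(z)$ satisfy $\xi^{\mathrm T}\eta(z,x)<0$. Then (P2) admits a weakly efficient solution.*

**Proof.** Let $x_0$ minimize the continuous function $f_1$ on $K$. Given $y\in X$, let $x$ minimize $f_1$ on $L_y$. If $x\notin K$, the hypothesis provides $z\in L_y$ and $\xi\in\partial f_1(z)$ with
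$$f_1(x)-f_1(z)\ge f_1^0(z;\eta(x,z))\ge\xi^{\mathrm T}\eta(x,z)=-\xi^{\mathrm T}\eta(z,x)>0,$$
contrary to the choice of $x$. Hence $x\in K$, and $f_1(x_0)\le f_1(x)\le f_1(y)$. No feasible point has a smaller first objective than $x_0$, so $x_0$ is weakly efficient. □

We also recover [14, Corollary 14], in which the invexity of the objectives is implicit.

**Corollary 8.** *Let $f_1,\dots,f_p$ be invex on $X$ with respect to a skew kernel $\eta$. If there is $z_0\in X$ for which*
$$K=\Big\{x\in X:\max_{1\le i\le p}f_i^0(z_0;\eta(z_0,x))\ge0\Big\}$$
*is compact, then (P2) admits a weakly efficient solution.*

**Proof.** Skewness gives $\eta(z_0,z_0)=0$, so $z_0\in K$. Choose $\xi$ in the nonempty set $\partial f_1(z_0)$. For $x\in X\setminus K$ we have $\xi^{\mathrm T}\eta(z_0,x)\le f_1^0(z_0;\eta(z_0,x))<0$. Theorem 7 now applies with $L_y=K\cup\{y\}$ and $z=z_0$. □

## 5. Conclusions

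Under the hypotheses of Theorem 4, each scalarization $\omega^*\circ f$ with $\omega^*\in P^*\setminus\{0\}$ is continuous and quasiconvex on the weakly compact convex set $K$. It therefore attains its minimum, and every minimizer is weakly efficient. For (P2), invexity with a skew kernel and the coercivity condition reduce the problem to minimizing one objective on a compact set. Neither proof uses a fixed point theorem or a variational-like inequality.
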